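# Towards a Short Proof of the Out-of-Distribution Guarantees for Learning to Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to optimize (L2O) replaces a hand-designed update rule by a trained one. Song, Lin, Wang and Xu bound the per-iteration gain and the multi-iteration convergence rate of such a rule on out-of-distribution (OOD) problems. We derive both bounds from one observation: each one-step inequality is tightest when the optimizer does not move, and there it is either an identity or convexity. The proof takes one derivative. It invokes no descent lemma, completes no square, and also covers composite objectives and models with history. The smooth multi-iteration bound is printed in the source with a factor $1/K$ missing. We refute the printed form by a counterexample and prove the correctly normalized form for arbitrary trajectories.

## 1. Introduction

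An L2O model is an iterative solver whose steps are produced by neural networks (NNs). It is trained on in-distribution (InD) problems and may then be run on OOD problems. Liu et al. [2] propose the Math-L2O model, in which the NNs output a preconditioner and a bias. Song et al. [1] assume that this model reproduces gradient descent on InD problems, and quantify what is lost outside them. Their main result has two parts, a per-iteration bound [1, Theorem 1] and a multi-iteration bound [1, Theorem 2]. Zhou et al. [3] state bounds of a similar form for robust optimization.

The closest earlier work treats gradient methods with errors. Schmidt et al. [4] obtain the multi-iteration inequality inside the proof of their Proposition 1. Hamadouche et al. [5, Theorem 1] state it explicitly for the averaged iterate. Banert et al. [6, Eq. (12)] regard a learned step as a deviation from gradient descent and prove a refinement of the underlying per-iteration inequality. Bauschke et al. [7] interpret the descent lemma as convexity of the difference between a reference function and the objective.

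The underlying inequalities are therefore known, and our contribution concerns their proof. The shortest earlier argument we know is that of [4]. It starts from the descent lemma and then rearranges quadratic terms. We apply the textbook proof of the descent lemma, differentiation along a segment [8, Lemma 1.2.3], directly to the target inequality. The rearrangement then disappears. This gives three results.

1. We prove both OOD bounds with a single derivative computation, starting from convexity and the Lipschitz condition.
2. We obtain the composite and longer-horizon versions [1, Theorems 4–9] from the same computation. We also remove the dimension factors from the smooth-case corollaries.
3. We show that the factor $1/K$ omitted in [1, Theorem 2] is necessary.

Sec. 2 fixes the setting and Sec. 3 recalls virtual features. Sec. 4 states the results, Sec. 5 compares proofs, and Sec. 6 concludes. All proofs are in the Supplementary Material. The model-design result [1, Theorem 3] is independent of the OOD bounds and is not treated here.

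*Notations:* A prime never denotes a derivative; it marks a quantity attached to the OOD problem. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\operatorname{diag}(a)$ for the diagonal matrix with diagonal $a$. Iterations are indexed by $k=1,\dots,K$.

## 2. Definitions

This section recalls the setting of [1].

### 2.1. Optimizee (Optimization Objective)

Fix $L>0$. Let $\mathcal F_L$ be the set of convex differentiable functions on $\mathbb R^n$ with $L$-Lipschitz gradient. An objective has the form $F=f+r$, where $f\in\mathcal F_L$ and $r:\mathbb R^n\to\mathbb R$ is convex. The *smooth case* is $r=0$.

### 2.2. Optimizer (L2O Model)

Each NN is a differentiable map $\mathbf N_i:\mathcal Z\to\mathbb R^n$ on a feature space $\mathcal Z\subseteq\mathbb R^m$. Its Jacobian has Frobenius norm at most $C_i$. In the smooth case the model updates

$$
x_k=x_{k-1}-\operatorname{diag}(\mathbf N_1(z_{k-1}))\nabla f(x_{k-1})-\mathbf N_2(z_{k-1}). \tag{1}
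$$

In [1], the feature $z_{k-1}$ is $(x_{k-1},\nabla f(x_{k-1}))$. Our bounds hold for any choice of features.

### 2.3. InD and OOD Problems

The InD problems are given by a family of objectives and a compact convex set $\mathcal S_P$ of variables. Their features form a set $\mathcal Z_P\subseteq\mathcal Z$. An OOD problem runs the same NNs on an objective $F'=f'+r'$ as in Sec. 2.1. This objective need not belong to the family, and the initial point need not lie in $\mathcal S_P$.

## 3. Virtual Feature and Trajectory

### 3.1. Virtual Feature

Let $(x_k,z_k)$ be an InD run, with all $z_k\in\mathcal Z_P$, and let $(x'_k,z'_k)$ be an OOD run. Following [1], put $s_k=x'_k-x_k$ and call $s'_k=z'_k-z_k$ the *virtual feature*. As the mean value argument in [1] requires, $\mathcal Z$ contains the segment from $z_k$ to $z'_k$.

A *virtual Jacobian* is any matrix $\mathbf J_{i,k}$ such that

$$
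\mathbf N_i(z'_k)=\mathbf N_i(z_k)+\mathbf J_{i,k}s'_k. \tag{2}
$$

Our results hold for every such choice, including the mean value matrices of [1]. For an explicit choice, let $\Delta=\mathbf N_i(z'_k)-\mathbf N_i(z_k)$ and take $\Delta\,(s'_k)^\top/\|s'_k\|^2$, or the zero matrix if $s'_k=0$.

The scalar mean value theorem applied to $t\mapsto\Delta^\top\mathbf N_i(z_k+ts'_k)$ gives $\|\Delta\|^2\le C_i\|\Delta\|\|s'_k\|$. Hence the explicit choice has norm at most $C_i$, and every choice satisfies

$$
\|\mathbf J_{i,k}s'_k\|\le C_i\|s'_k\|. \tag{3}
$$

### 3.2. Trajectory

In the smooth case, put $G_k=\nabla f(x_{k-1})$ and $G'_k=\nabla f'(x'_{k-1})$. The deviation of the OOD trajectory from a gradient step is

$$
e_k=x'_k-\big(x'_{k-1}-G'_k/L\big). \tag{4}
$$

For a reference point $w$, put $u_k=x'_k-w$. The statements of [1] take $w$ to be an OOD minimizer, written there as $x^*+s^*$. In that notation $u_k=x_k+s_k-x^*-s^*$.

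## 4. OOD Generalization Analysis

### 4.1. The Smooth Case

The following lemma describes an arbitrary move from $x$ to $y$.

**Lemma 1.** *Let $\varphi\in\mathcal F_L$, let $x,y,w\in\mathbb R^n$, and put $p=x-\nabla\varphi(x)/L$. Then*

$$
\varphi(y)-\varphi(x)\le-\frac{\|\nabla\varphi(x)\|^2}{2L}+\frac L2\|y-p\|^2, \tag{5}
$$

$$
\varphi(y)-\varphi(w)\le\frac L2\|x-w\|^2-\frac L2\|y-w\|^2+L(y-w)^\top(y-p). \tag{6}
$$

*Proof.* Deferred to Sec. 7.1. ∎

#### Per-Iteration Convergence Gain

We use the training hypothesis of [1] without change.

**Assumption 1.** *At every InD feature $z\in\mathcal Z_P$, formed from a point $x$ and an objective $f$, we have $\mathbf N_1(z)=\mathbf 1/(2L)$ and $\mathbf N_2(z)=\nabla f(x)/(2L)$.*

**Theorem 1.** *Under Assumption 1, virtual Jacobians exist, and every choice of them satisfies*

$$
\begin{aligned}
F'(x'_k)-F'(x'_{k-1})\le{}&-\frac{\|G'_k\|^2}{2L}+L\big\|\operatorname{diag}(\mathbf J_{1,k-1}s'_{k-1})G'_k\big\|^2\\
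&+L\Big\|\frac{G'_k-G_k}{2L}-\mathbf J_{2,k-1}s'_{k-1}\Big\|^2.
\end{aligned}
$$

*Proof.* Deferred to Sec. 7.2. ∎

This is [1, Theorem 1]. Eliminating the Jacobians gives a bound in terms of the size of the virtual feature.

**Corollary 1.** *Under Assumption 1,*

$$
F'(x'_k)-F'(x'_{k-1})\le-\frac{\|G'_k\|^2}{2L}+\frac{\|G'_k-G_k\|^2}{2L}+L\big(C_1^2\|G'_k\|^2+2C_2^2\big)\|s'_{k-1}\|^2.
$$

*Proof.* Deferred to Sec. 7.4. ∎

The last term is smaller by a factor of $n$ than its counterpart in [1, Corollary 2].

#### Multi-Iteration Convergence Rate

The next bound requires neither Assumption 1 nor the update rule (1).

**Theorem 2.** *Let $F'=f'\in\mathcal F_L$. For every sequence $x'_0,\dots,x'_K$ and every $w\in\mathbb R^n$,*

$$
\min_{1\le k\le K}F'(x'_k)-F'(w)\le\frac{L}{2K}\big(\|u_0\|^2-\|u_K\|^2\big)+\frac LK\sum_{k=1}^K u_k^\top e_k. \tag{7}
$$

*The same bound holds with the average in place of the minimum.*

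*Proof.* Deferred to Sec. 7.3. ∎

**Corollary 2.** *Under Assumption 1, the OOD run of (1) satisfies*

$$
\begin{aligned}
\min_{1\le k\le K}F'(x'_k)-F'(w)\le{}&\frac{L}{2K}\big(\|u_0\|^2-\|u_K\|^2\big)+\frac1{2K}\sum_{k=1}^K(G'_k-G_k)^\top u_k\\
&+\frac LK\sum_{k=1}^K\big(C_1\|G'_k\|+C_2\big)\|u_k\|\,\|s'_{k-1}\|.
\end{aligned}
$$

*Proof.* Deferred to Sec. 7.4. ∎

This is the counterpart of [1, Corollary 3], without its factors $\sqrt n$. Here $\|u_k\|$ multiplies both terms in the last sum, as it does in the penultimate step of the proof in [1].

Theorem 2 of [1] is printed with $L/2$ where (7) has $L/(2K)$, and its Corollary 3 inherits this coefficient. The source derives the correct summed inequality, but leaves the two distance terms undivided when it averages. Its composite and longer-horizon versions [1, Theorems 5 and 9] do have $L/(2K)$. The next proposition shows that the correction is forced.

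**Proposition 1.** *The printed bound, namely (7) with $L/2$ in place of $L/(2K)$ and $w$ a minimizer, follows from (7) whenever $K=1$ or $\|u_K\|\le\|u_0\|$. In general it is false: one model satisfying Assumption 1 violates it for every $K\ge2$.*

*Proof.* Deferred to Sec. 7.5. ∎

### 4.2. Other Cases

For a composite objective, let $g'_k\in\partial r'(x'_k)$ and put $G'_k=\nabla f'(x'_{k-1})+g'_k$. Define $e_k$ by (4) with this $G'_k$. The longer-horizon model of [1] satisfies

$$
x'_k=x'_{k-1}-\operatorname{diag}(\mathbf N_1(z'_{k-1}))G'_k-\mathbf N_2(z'_{k-1})-\operatorname{diag}(\mathbf N_3(z'_{k-1}))P'_{k-1}. \tag{8}
$$

The vector $P'_{k-1}$ encodes the history, and we allow it to be arbitrary. The composite model without history is the case $\mathbf N_3\equiv0$. Assumptions 2 and 3 of [1] provide the following hypothesis.

**Assumption 2.** *On $\mathcal Z_P$, we have $\mathbf N_1=\mathbf 1/L$ and $\mathbf N_2=\mathbf N_3=0$.*

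**Theorem 3.** *Let $F'=f'+r'$. Then (7) holds for every sequence, every $w$, and every choice of $g'_k\in\partial r'(x'_k)$. If (8) and Assumption 2 hold, then also*

$$
\begin{aligned}
F'(x'_k)-F'(x'_{k-1})\le-\frac{\|G'_k\|^2}{2L}+\frac L2\big\|&\operatorname{diag}(\mathbf J_{1,k-1}s'_{k-1})G'_k+\mathbf J_{2,k-1}s'_{k-1}\\
&+\operatorname{diag}(\mathbf J_{3,k-1}s'_{k-1})P'_{k-1}\big\|^2.
\end{aligned}
$$

*Proof.* Deferred to Sec. 8. ∎

This contains Theorems 4, 5, 6 and 9 of [1]. Theorems 7 and 8 there follow by substituting its two particular history vectors for $P'_{k-1}$. The learned preconditioner need not be positive definite.

## 5. Comparison of Proofs

**Baselines.** The descent lemma states that $\varphi(y)\le\varphi(x)+\nabla\varphi(x)^\top(y-x)+\frac L2\|y-x\|^2$. The classical route, as in [4], first establishes or cites this lemma. It reaches (5) by completing a square. It reaches (6) by adding convexity and using the three-point identity

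$$
\|y-x\|^2=\|x-w\|^2-\|y-w\|^2+2(y-w)^\top(y-x).
$$

The table omits the substitution of the update rule and the telescoping sum, which all routes share.

| | Per-iteration bound | Multi-iteration bound | Composite case |
|---|---|---|---|
| Song et al. [1] | Descent lemma; a separate quadratic expansion for each NN | Descent lemma; convexity; separate InD and shift recursions; repeated completion of squares | Proximal operator and gradient map; new one-step lemmas |
| Classical route | Descent lemma; completion of a square | Descent lemma; convexity; three-point identity | Subgradient inequality |
| This paper | One derivative | The same derivative; convexity | Subgradient inequality |

**What is saved.** The derivative in Sec. 7.1 is the one needed to prove the descent lemma alone. Here it yields both (5) and (6), so the intermediate lemma and both quadratic identities are dropped. The saving over [1] is several pages. The saving over the classical route, which is already short, is its algebraic stage.

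**What remains.** Setting $w=x$ in (6) gives the descent lemma, and setting $y=x$ gives the tangent inequality for convex functions. Any proof of (6) must therefore account for both smoothness and convexity. Ours uses each once.

## 6. Conclusion

Both OOD bounds of [1] reduce to the case of an optimizer that stays in place. The training assumption serves only to express the deviation $e_k$ through the virtual feature. With the factor $1/K$ restored, one argument covers the smooth, composite and longer-horizon cases.

---

# Supplementary Material

## 7. Proofs

Secs. 7.1–7.3 contain the entire proof of the main result.

### 7.1. Proof of Lemma 1

For either inequality, let $S(y)$ be the right side minus the left side. At $y=x$, (5) reads $0\le0$, and (6) reads $\varphi(x)-\varphi(w)\le\nabla\varphi(x)^\top(x-w)$, which is convexity. Thus $S(x)\ge0$.

Both right sides have the same gradient in $y$, namely $L(y-p)=\nabla\varphi(x)+L(y-x)$. With $v=y-x$ and $t\in[0,1]$, Cauchy–Schwarz and the Lipschitz condition give

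$$
\frac{d}{dt}S(x+tv)=tL\|v\|^2-\big(\nabla\varphi(x+tv)-\nabla\varphi(x)\big)^\top v\ge0.
$$

Hence $S(y)\ge S(x)\ge0$. ∎

### 7.2. Proof of Theorem 1

Virtual Jacobians were exhibited in Sec. 3.1. Substituting (2) and Assumption 1 into the OOD update (1) gives

$$
e_k=\Big(\frac{G'_k-G_k}{2L}-\mathbf J_{2,k-1}s'_{k-1}\Big)-\operatorname{diag}(\mathbf J_{1,k-1}s'_{k-1})G'_k. \tag{9}
$$

Apply (5) with $\varphi=f'$, $x=x'_{k-1}$ and $y=x'_k$, so that $y-p=e_k$. Then use $\|a-b\|^2\le2\|a\|^2+2\|b\|^2$ on (9). ∎

### 7.3. Proof of Theorem 2

With the same $\varphi$, $x$ and $y$, inequality (6) reads

$$
F'(x'_k)-F'(w)\le\frac L2\|u_{k-1}\|^2-\frac L2\|u_k\|^2+L\,u_k^\top e_k. \tag{10}
$$

Average over $k=1,\dots,K$. The squared norms telescope, and the minimum is at most the average. ∎

### 7.4. Proof of Corollaries 1 and 2

We use (3) and $\|\operatorname{diag}(a)b\|\le\|a\|\|b\|$. In Theorem 1, the second term is at most $LC_1^2\|G'_k\|^2\|s'_{k-1}\|^2$. The third is at most $\|G'_k-G_k\|^2/(2L)+2LC_2^2\|s'_{k-1}\|^2$. This proves Corollary 1.

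By (9) and Cauchy–Schwarz,

$$
u_k^\top e_k\le\frac{(G'_k-G_k)^\top u_k}{2L}+\big(C_1\|G'_k\|+C_2\big)\|u_k\|\,\|s'_{k-1}\|.
$$

Inserting this into (7) proves Corollary 2. ∎

### 7.5. Proof of Proposition 1

The printed right side minus the right side of (7) equals

$$
\frac L2\Big(1-\frac1K\Big)\big(\|u_0\|^2-\|u_K\|^2\big).
$$

This is nonnegative under either stated condition.

For the counterexample, take $n=L=1$, $\mathcal S_P=[-1,1]$, and the single InD objective $f(x)=x^2/2$. Write the feature as $(a,b)=(\text{variable},\text{gradient})$ and define

$$
\mathbf N_1(a,b)=\tfrac12,\qquad \mathbf N_2(a,b)=\tfrac b2+3(b-a).
$$

Both maps have bounded Jacobians on $\mathbb R^2$. Every InD feature has $a=b$, so Assumption 1 holds. Every InD run reaches $0$ in one step and stays there.

Now take $f'(x)=x^2/4\in\mathcal F_1$, its minimizer $w=0$, and $x'_0=2$. The update (1) sends $x$ to $x-\frac x4+\frac{5x}4=2x$. Hence $x'_k=2^{k+1}$ and $e_k=\frac32x'_{k-1}$, so

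$$
u_ke_k=3(x'_{k-1})^2=(x'_k)^2-(x'_{k-1})^2.
$$

The printed right side is therefore

$$
\Big(\frac1K-\frac12\Big)\big((x'_K)^2-(x'_0)^2\big),
$$

which is at most $0$ for every $K\ge2$. The left side is $f'(4)-f'(0)=4$. ∎

## 8. Composite and Longer Horizon Case Results

*Proof of Theorem 3.* At step $k$, replace $r'$ by its supporting affine function at the new iterate:

$$
\varphi_k(y)=f'(y)+r'(x'_k)+(g'_k)^\top(y-x'_k).
$$

Then $\varphi_k\in\mathcal F_L$ and $\nabla\varphi_k(x'_{k-1})=G'_k$. The subgradient inequality gives $\varphi_k\le F'$, with equality at $x'_k$. Consequently,

$$
F'(x'_k)-F'(q)\le\varphi_k(x'_k)-\varphi_k(q)\qquad\text{for all }q\in\mathbb R^n.
$$

Apply Lemma 1 to $\varphi_k$ with $x=x'_{k-1}$ and $y=x'_k$. Taking $q=w$ and using (6) gives (10), and averaging gives (7). Taking $q=x'_{k-1}$ and using (5) gives

$$
F'(x'_k)-F'(x'_{k-1})\le-\frac{\|G'_k\|^2}{2L}+\frac L2\|e_k\|^2.
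$$

Finally, (2), (8) and Assumption 2 give

$$
-e_k=\operatorname{diag}(\mathbf J_{1,k-1}s'_{k-1})G'_k+\mathbf J_{2,k-1}s'_{k-1}+\operatorname{diag}(\mathbf J_{3,k-1}s'_{k-1})P'_{k-1},
$$

which yields the stated per-iteration bound. ∎
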